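# Nearly Optimal Finite-Time Distributed Linear Averaging with Weights of Bounded Range

Claude

*Autonomous unpublished manuscript*

***Abstract*— We bound the optimal quadratic cost of distributed linear averaging on general connected graphs with $q$ nodes. The iteration is time-invariant and has one scalar state per node. Its weights may be negative and may join nodes up to $r$ hops apart, where $r$ exceeds an absolute constant. For a given zero-mean initial state $x$ on a graph of bounded degree with Laplacian $\mathcal L$, the least cost of a nonexpansive iteration over a horizon $N\le q$ equals $x^{\mathrm T}(\mathcal L+N^{-2}I)^{-1/2}x$ up to a factor $O(\log^{3/2}q)$. Symmetric weights cost at least a constant times $x^{\mathrm T}(\mathcal L+N^{-1}I)^{-1}x$. For uncorrelated initial values, we give upper and lower bounds for every connected graph in terms of its connected dominating sets. The optimal cost per node is always $O(\log^2q)$, and this worst-case order is exact. It is bounded if balls of radius $t$ grow at least like $t\log^{4+\epsilon}t$, and unbounded if they grow at most like $t\log^2t$.**

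## I. Introduction

In distributed averaging, the nodes of a network compute the mean of their initial values by local exchanges. Any linear iteration that converges to the mean lets each node recover it in finitely many steps [1]. Hui [2] therefore proposed to choose the weights so as to minimize a quadratic cost of the transient. This is the *optimal finite-time distributed linear averaging* (OFTDLA) problem. The reformulations in [2] do not tell how small the cost can be, or which features of the graph determine it.

Symmetric weights are well understood. Their design is a convex problem [3], [4], and their cost is governed by effective resistance [5]. Resistance bounds have been extended to nonreversible stochastic matrices in [6]. For spatially invariant local feedback, the infinite-horizon cost per node grows like $q$ on a ring and like $\log q$ on a two-dimensional torus [7], even with an additional controller state [8]. Nonsymmetric gains reduce the growth to $\sqrt q$ on chains with a leader [9].

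Acceleration is known in other models. Momentum [10] and lifted Markov chains [11], [12] enlarge the state and are tuned to the slowest time scale. Polynomial iterations [13] accelerate all time scales by using memory and time-varying coefficients.

We show that one fixed, memoryless iteration of bounded range can accelerate all time scales. For a given initial state, Theorems 3.1 and 5.1 determine the optimal cost of nonexpansive weights on every graph of bounded degree, up to a factor $O(\log^{3/2}q)$. For uncorrelated initial values, Theorems 3.2 and 6.1 bound the optimal cost from both sides, with no restriction on the degrees or on the size of the weights. The upper bounds require a range $r\ge r_0$, where $r_0$ is a large absolute constant. Some increase of the range is necessary, because nearest-neighbor averaging matrices on a tree are symmetric.

Our construction makes groups of nodes simulate a damped wave equation. Damping many frequencies by superposed relaxation mechanisms is an idea from seismology [14], and Day [15] distributed these mechanisms over the points of a regular grid. To place them on an arbitrary graph, we use a refinement [16] of the solution of the Kadison–Singer problem [17].

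Section II formulates the problem, and Section III proves the lower bounds. Section IV gives a frequency-domain criterion for low cost and introduces the wave model. Sections V and VI treat given and random initial states, respectively. Section VII lists the remaining gaps.

## II. Problem Formulation: Optimal Averaging with Bounded Range

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\mathbf 1$ for the all-ones vector, and $\Pi=\mathbf 1\mathbf 1^{\mathrm T}/q$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Subscripts indicate other dependences. Throughout, $\tau_k=2^k$.

Let $\mathcal G$ be a connected graph with $q\ge2$ nodes and Laplacian $\mathcal L$. A matrix has *range* $r$ if its $(i,j)$ entry vanishes whenever $i$ and $j$ are more than $r$ hops apart. We consider $x(t+1)=Wx(t)$ with $W$ in

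$$\mathcal W_r=\{W\in\mathbb R^{q\times q}: W\text{ has range }r,\ W\mathbf 1=W^{\mathrm T}\mathbf 1=\mathbf 1,\ W^t\to\Pi\}.$$

We call $W$ *nonexpansive* if $\|W\|\le1$. All symmetric members and all nonnegative members of $\mathcal W_r$ are nonexpansive. Define

$$J_N(W,x)=\sum_{t=0}^N\|(W^t-\Pi)x\|^2,\qquad J_N(W)=\sum_{t=0}^N\|W^t-\Pi\|_{\mathrm F}^2. \tag{1}$$

The second quantity is the expectation of the first when $\mathbb E[xx^{\mathrm T}]=I$. Moreover, $J_\infty(W)$ is the steady-state mean-square deviation under unit additive noise [4].

With $e(t)=(W^t-\Pi)x$, the OFTDLA cost is $\sum_{t<q}[e(t)^{\mathrm T}Qe(t)+e(t+1)^{\mathrm T}Re(t+1)]$. If $aI\le Q,R\le bI$ with $a>0$, it lies between $aJ_q(W,x)$ and $2bJ_q(W,x)$. We therefore work with (1).

*Definition 2.1:* Let $d(t)$ be the least size of a connected set of nodes that is within distance $t$ of every node. For $1\le k\le\log_2q$, put $\lambda_k=d(2^k)/q$. Sums involving $\lambda_k$ run over this range.

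The sequence $\lambda_k$ is nonincreasing and at most one.

*Lemma 2.1:* Let $t$ be a positive integer.

*i*) If $P(t)$ is the largest number of disjoint balls of radius $t$, then $d(2t)\le(4t+1)P(t)$.

*ii*) A connected graph with $n$ nodes can be covered by at most $1+2n/t$ balls of radius $t$.

*Proof:* A maximal set of nodes with mutual distances above $2t$ is within distance $2t$ of every node. It can be joined into a tree by paths of length at most $4t+1$, which gives *i*). For *ii*), take every $t$th node of a walk around a spanning tree. ■

## III. Necessary Conditions for Low Cost

We begin with a given initial state.

*Theorem 3.1:* Let $\mathcal G$ have maximum degree at most $\Delta$, let $W\in\mathcal W_r$ be nonexpansive, and let $\mathbf 1^{\mathrm T}x=0$. Then, for $1\le N<\infty$,

$$J_N(W,x)\gtrsim_{\Delta,r}x^{\mathrm T}(\mathcal L+N^{-2}I)^{-1/2}x. \tag{2}$$

If $W$ is normal, for example symmetric or circulant, then $J_N(W,x)\gtrsim_{\Delta,r}x^{\mathrm T}(\mathcal L+N^{-1}I)^{-1}x$.

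*Proof:* Constants may depend on $\Delta$ and $r$. The matrix $I-W^{\mathrm T}$ has range $r$, bounded entries, and zero row sums. Hence $\|(I-W^{\mathrm T})y\|^2\lesssim y^{\mathrm T}\mathcal Ly$.

Put $\Omega=(\mathcal L+N^{-2}I)^{1/2}$ and $y(t)=(1-t/N)e^{-t\Omega}\Omega^{-1}x$. Then $\|y(t)-W^{\mathrm T}y(t+1)\|\lesssim\|e^{-t\Omega}x\|$ for $t<N$, and $\sum_t\|e^{-t\Omega}x\|^2\lesssim x^{\mathrm T}\Omega^{-1}x$. Now (2) follows from the Cauchy–Schwarz inequality and

$$x^{\mathrm T}\Omega^{-1}x=\sum_{t<N}\big(y(t)-W^{\mathrm T}y(t+1)\big)^{\mathrm T}W^tx .$$

For normal $W$, the symmetric matrix $A=I-W^{\mathrm T}W$ has range $2r$ and satisfies $0\le A\le I$ and $A\mathbf 1=0$. Thus $A\le C\mathcal L$, and

$$J_N(W,x)=\sum_{t\le N}x^{\mathrm T}(I-A)^tx\gtrsim x^{\mathrm T}(A+N^{-1}I)^{-1}x\gtrsim x^{\mathrm T}(\mathcal L+N^{-1}I)^{-1}x.\qquad■$$

Next we allow weights of any size and consider $J_q(W)$. The following lemma plays the role of the Bode-type integrals used for vehicle strings [18].

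*Lemma 3.1:* Let $\mu,\nu$ be finite positive measures on $\mathbb C$, with $\mu$ compactly supported, $\nu$ finitely supported, and $\mu(\mathbb C)\ge\nu(\mathbb C)+1$. Suppose that, away from the atoms of $\nu$,

$$\kappa(z)=\kappa_0+\int\log|z-\xi|\,d(\mu-\nu)(\xi)$$

is nonnegative and vanishes on a set $Z\subset[1,1+2^{-4m}]$ of measure at least $2^{-100m}$. Suppose that numbers $a_k\ge1$, $m\le k\le4m$, satisfy

$$\mu\{\xi:\log|\xi|\ge-2^{-k}\}\le a_k2^{-k},\qquad\int\log^+|\xi|\,d\mu\le a_k4^{-k}. \tag{3}$$

Then $\sum_ka_k\gtrsim m^2$.

*Proof:* We may take $m$ large. Suppose that $\sum a_k\le\epsilon m^2$ for a small absolute constant $\epsilon$. For $2^{-3m}\le\rho\le1$, define

$$S(\rho)=1+\int_{-\pi}^{\pi}\frac{\kappa(e^{\mathrm i\omega})}{\omega^2+\rho^2}\,d\omega,\qquad F_\rho(\sigma)=\int_{-\pi\rho/2}^{\pi\rho/2}\cos(\omega/\rho)\,\kappa(e^{\sigma+\mathrm i\omega})\,d\omega .$$

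The function $S$ is nonincreasing. We show that $S(2^{-3m})$ is both $O(m^2)$ and exponentially large in $m$.

The Poisson–Jensen formula for $|z|>1$ gives

$$\kappa(z)\ge\log|z|+\mathcal P\kappa(z)-\int_{|\xi|>1}g(z,\xi)\,d\mu(\xi),$$

where $\mathcal P$ is the Poisson integral and $g\ge0$ is the Green function of that domain. The mean of $g(\cdot,\xi)$ over a circle $|z|=e^\sigma$ is at most $\log|\xi|$. By (3) with $k=4m$, the Green term thus contributes only $O(m^22^{-8m})=o(\rho^2)$ to $F_\rho(\sigma)$. Estimating the Poisson kernel from below, we obtain

$$F_\rho(\sigma)\gtrsim\rho^2S(\rho),\qquad\rho/2\le\sigma\le\rho. \tag{4}$$

First let $\rho=2^{-3m}$. We claim that some $z_0\in Z$ satisfies

$$\int\log^+\frac{5\rho}{|\xi-z_0|}\,d\mu(\xi)\lesssim m^2\rho. \tag{5}$$

The average of the integrand over $z_0\in Z$ is $O(m)$. Hence, for some $z_0$, the set $\log|\xi|\ge-2^{-4m}$ contributes $O(m^32^{-4m})$. For $k<4m$, the annulus $-2^{-k}\le\log|\xi|<-2^{-k-1}$ contributes at most $m^22^{-k}\log^+(C\rho2^k)$. Summing proves (5).

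By Jensen's formula and $\kappa(z_0)=0$, the mean of $\kappa$ over the disk $|z-z_0|\le5\rho$ is $O(m^2\rho)$. Integrating (4) over $\sigma$ now gives

$$S(2^{-3m})\lesssim m^2. \tag{6}$$

For the lower bound, note that the distributional Laplacian of $\kappa$ is at most $2\pi\mu$. The truncated cosine $\chi$ in $F_\rho$ satisfies $\chi''+\chi/\rho^2\ge0$ as a distribution. Since $\kappa\ge0$, it follows that

$$F_\rho''-F_\rho/\rho^2\le2\pi\mu_1,$$

where $\mu_1$ is the image of $\mu$ under $\xi\mapsto\log|\xi|$. Let $\delta=2^{-k}\le\rho$, and apply the maximum principle on $[-\delta,\rho]$. We have $F_\rho(-\delta)\ge0$, and the Green function of this interval with pole at $0$ is at most $\delta$. Hence (3) and (4) give

$$F_\rho(0)\ge c\frac\delta\rho F_\rho(\rho)-2\pi a_k\delta^2\ge c'\delta\rho S(\rho)-2\pi a_k\delta^2. \tag{7}$$

The definition of $S$ also gives $S(\rho/2)-S(\rho)\gtrsim F_\rho(0)/\rho^2$.

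Put $a=\epsilon m$. There are $m$ indices $k_1<\dots<k_m$ in $[m,3m)$ with $a_{k_n}\le a$. Set $S_1=1$ and

$$\rho_n=C_12^{-k_n}\max\{1,a/S_n\},\qquad S_{n+1}=S_n\big(1+c_1\min\{1,S_n/a\}\big).$$

Then $2^{1-3m}\le\rho_n\le1$ and $\rho_{n+1}\le\rho_n/2$. If $C_1$ is large and $c_1$ is small, (7) shows that $S(\rho_n)\ge S_n$ implies $S(\rho_n/2)\ge S_{n+1}$. Therefore $S(2^{-3m})\ge S_{m+1}$.

While $S_n\le a$, each step decreases $1/S_n$ by at least $c_1/(2a)$. Thus $S_n$ exceeds $a$ after $O(\epsilon m)$ steps and then grows geometrically. For small $\epsilon$ we get $S_{m+1}\ge(1+c_1)^{m/2}$, which contradicts (6). ■

*Lemma 3.2:* Let $W$ be real with range one and $W\mathbf 1=\mathbf 1$. Let $\ell$ be a sufficiently large integer with $\ell^5\le q$, and let $B$ be a ball of radius $2\ell$ with $|B|\le\ell^{1.1}$. Put $E(t)=\sum_{i\in B}\|e_i^{\mathrm T}W^t\|^2$. If $\sum_{t\le q}E(t)\le\ell^2$, then

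$$\sum_{\ell^{1/20}\le t\le\ell^{1/4}}E(t)\gtrsim\ell\log^2\ell .$$

*Proof:* Let $v$ be the center of $B$. Some sphere $Y$ about $v$ with radius in $(\ell,2\ell]$ has at most $\ell^{0.1}$ nodes. Let $X$ be the set of nodes strictly inside it. Put

$$A=W_{XX},\qquad\psi(z)=e_v^{\mathrm T}(zI-A)^{-1},\qquad b(z)=\psi(z)W_{XY}.$$

Extending the row vectors by zero, we have

$$\psi(zI-W)=e_v^{\mathrm T}-b. \tag{8}$$

Let $z=1+\sigma$, $\ell^{-4}\le\sigma\le2\ell^{-4}$, be outside the spectrum of $A$, and suppose that $\|b\|\le1$. Multiply (8) by $\sum_{t<n}z^{-t-1}W^t$ with $n=\ell^5$. The left side becomes $\psi(I-z^{-n}W^n)$, whose norm is at least $\|\psi\|/2$. By the Cauchy–Schwarz inequality, the right side has norm at most $2\ell\sigma^{-1/2}$. Multiplying (8) by $\mathbf 1$ now gives

$$|1-b\mathbf 1|=\sigma|\psi\mathbf 1|\le4\ell(\sigma|B|)^{1/2}\le1/2 .$$

So, whether or not $\|b\|\le1$, some entry of $b$ has modulus at least $1/\ell$. Consequently there is $y\in Y$ such that $f=\ell b_y$ satisfies $|f|\ge1$ on a set $Z\subset[1,1+2\ell^{-4}]$ of measure at least $\ell^{-5}$. Since $W$ has range one, $f(z)=O(|z|^{-\ell})$ at infinity.

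Put $p(z)=\det(zI-A)$ and $A_\vartheta=A+e^{\mathrm i\vartheta}\ell\,W_{Xy}e_v^{\mathrm T}$. Then $\det(zI-A_\vartheta)=p(1-e^{\mathrm i\vartheta}f)$. Let $\ell\mu$ be the eigenvalue counting measure of $A_\vartheta$, averaged over $\vartheta$. Its logarithmic potential is $\log|p|+\log^+|f|$. Let $\ell\nu$ count the zeros of the polynomial $pf$. Then

$$\kappa=\ell^{-1}\log^+(1/|f|)$$

has the form required in Lemma 3.1 and vanishes on $Z$.

It remains to check (3). Splitting walks at their first exit from $X$ shows that $A_\vartheta^t-(W^t)_{XX}$ has rank at most $t(|Y|+1)$. Also $\|A_\vartheta\|\le2\ell^2$. By Weyl's majorant theorem [19], the sum of $\log(1+|\xi|^2)$ over the eigenvalues of a matrix is at most the same sum over its singular values. With interlacing of singular values, this gives

$$\int\log(1+|\xi|^{2t})\,d\mu\le\frac{E(t)+Ct^2\ell^{0.1}\log\ell}{\ell}\le\frac{E(t)}\ell+\frac1t,\qquad1\le t\le\ell^{1/4}.$$

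Take $m=\lfloor(\log_2\ell)/16\rfloor$, and minimize $E(t)$ over $2^{k-1}<t\le2^k$. We obtain (3) with $a_k=C\big(1+\ell^{-1}\sum_{2^{k-1}<t\le2^k}E(t)\big)$. Lemma 3.1 completes the proof. ■

*Theorem 3.2:* For every connected graph and every real $W$ of range $r$ with $W\mathbf 1=\mathbf 1$,

$$J_q(W)\gtrsim_r q\Big(1+\sum_kk\lambda_k\Big). \tag{9}$$

*Proof:* First let $r=1$. Put $\mathcal J=\sum_{t\le q}\|W^t\|_{\mathrm F}^2=J_q(W)+q+1$. Since $J_q(W)\ge q-1$, we have $q\le\mathcal J\le4J_q(W)$.

Let $\ell$ be large with $\ell^5\le q$, and take $P(2\ell)$ disjoint balls of radius $2\ell$. At most $q/\ell^{1.1}+\mathcal J/\ell^2$ of them violate the hypotheses of Lemma 3.2. By Lemma 2.1,

$$d(4\ell)\log^2\ell\lesssim\sum_{\ell^{1/20}\le t\le\ell^{1/4}}\|W^t\|_{\mathrm F}^2+\mathcal J\ell^{-0.1}\log^2\ell .$$

Sum this over the admissible values $\ell=2^{2^i}$. The time intervals have bounded overlap, so the right sides add up to $O(\mathcal J)$. Since $d$ is nonincreasing, $\sum_kk\,d(2^k)\lesssim q+\mathcal J$.

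For general $r$, apply this result to the graph that joins all nodes at distance at most $r$. Its function $d_r$ satisfies $d_r(t)\ge d(rt)/r$, which gives (9). ■

## IV. Sufficient Conditions for Low Cost

The next lemma converts a Hautus-type inequality, of the kind used in observability theory [20], into a bound on the cost.

*Lemma 4.1:* Let $L$ be a real matrix with $\|L\|\le C_0$, where $C_0\ge1$, and $\Gamma(x):=\operatorname{Re}x^*Lx\ge0$. Suppose that there are $\varepsilon\in(0,1]$ and $\beta_0,\dots,\beta_m\ge1$ such that

$$\|x\|^2\le\beta_k\big(\tau_k\Gamma(x)+\tau_k^2\|(\mathrm i\omega I+L)x\|^2\big) \tag{10}$$

for all complex $x$, all $k\le m$, and $\varepsilon/2\le|\omega|\tau_k\le\varepsilon$. Then $\tilde W=I-(L/C_0+LL^{\mathrm T}/C_0^2)/8$ is nonexpansive, and for $1\le N\le2^m$,

$$\sum_{t=0}^N\|\tilde W^tx\|^2\lesssim_{C_0,\varepsilon}\sum_{\tau_k\le N}\beta_k\tau_k\,x^*(I+\tau_k^2LL^{\mathrm T})^{-1}x. \tag{11}$$

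*Proof:* After rescaling we may assume $C_0=1$. Put $A=I-\tilde W$ and $g(x)=\operatorname{Re}x^*Ax=(\Gamma(x)+\|L^{\mathrm T}x\|^2)/8$. From $\|(L+L^{\mathrm T})x\|^2\le4\Gamma(x)$ we get $\|Ax\|^2\le g(x)$. Hence $\|x\|^2-\|\tilde Wx\|^2\ge g(x)$.

Let $s=(1+1/N)e^{\mathrm i\omega}-1$, $G=(sI+A)^{-1}$, and $g_N(x)=g(x)+\|x\|^2/N$. Parseval's identity gives

$$\sum_{t\le N}\|\tilde W^tx\|^2\lesssim\int_{-\pi}^\pi\|Gx\|^2d\omega,\qquad\int_{-\pi}^\pi g_N(Gf)\,d\omega\lesssim\|f\|^2. \tag{12}$$

Put $y=Gf$ and $y'=(I+L^{\mathrm T})y$. Then $\|y\|\le\|y'\|\le2\|y\|$, $\Gamma(y')\lesssim g(y)$, and

$$(8sI+L)y'=8f+8sL^{\mathrm T}y,\qquad|s|\,\|y\|\le\|f\|+g(y)^{1/2}. \tag{13}$$

For $\tau_k\le N$, let $I_k$ be the set where $\varepsilon/2\le8|\omega|\tau_k\le\varepsilon$. On $I_k$ we have $|s|\lesssim1/\tau_k$ and $|s-\mathrm i\omega|\lesssim1/N+|s|/\tau_k$. Applying (10) to $y'$ at frequency $8\omega$ and using (13) yields

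$$\|y\|^2\lesssim\beta_k\big(\tau_kg_N(y)+\tau_k^2\|f\|^2\big). \tag{14}$$

Add all higher frequencies to $I_0$, where (14) follows from (13). Add all lower frequencies to the last $I_k$, where (14) follows from $\|y\|^2\le Ng_N(y)$. Each $I_k$ has measure $O(1/\tau_k)$. Thus (12) gives $\int_{I_k}\|Gf\|^2d\omega\lesssim\beta_k\tau_k\|f\|^2$ for every $f$.

Finally, we use the identity

$$x^*(I+\tau_k^2LL^{\mathrm T})^{-1}x=\min\{\|a\|^2+\|b\|^2:x=a+\tau_kLb\}. \tag{15}$$

The vector $b'=8(I+L^{\mathrm T})^{-1}b$ satisfies $Ab'=Lb$ and $\|b'\|\le8\|b\|$. Therefore $Gx=Ga+\tau_kb'-\tau_ksGb'$, and $\int_{I_k}\|Gx\|^2d\omega\lesssim\beta_k\tau_k(\|a\|^2+\|b\|^2)$. Summing over $k$ proves (11). ■

We apply Lemma 4.1 to a wave model. Let $H$ be a connected multigraph with edge set $\mathcal E$, edge weights $w_e>0$, and vertex masses $n_a>0$. Orient its edges, and for $e=(a,b)$ put

$$(Du)_e=\sqrt{w_e}\,\big(u_a/\sqrt{n_a}-u_b/\sqrt{n_b}\big).$$

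Let $B_0,\dots,B_m$ be matrices acting on $\mathbb R^{\mathcal E}$, with one nonzero entry in each row. We call such a row a *damper* on the corresponding edge. For $x=(u,\phi,\eta)$ with $\eta=(\eta_0,\dots,\eta_m)$, define $\zeta_k=B_k\phi-\eta_k$ and

$$Lx=\Big(D^{\mathrm T}\phi,\ \ -Du+\sum_kB_k^{\mathrm T}\zeta_k/\tau_k,\ \ (-\zeta_k/\tau_k)_{k}\Big). \tag{16}$$

Here $\phi$ is a flux on the edges, and $\eta_k$ follows $B_k\phi$ with time constant $\tau_k$. We have $\Gamma(x)=\sum_k\|\zeta_k\|^2/\tau_k$. Both $L$ and $L^{\mathrm T}$ annihilate $((\sqrt{n_a})_a,0,0)$.

*Lemma 4.2:* Let $K\le m$, $\tau=\tau_K$, and $\varepsilon/2\le|\omega|\tau\le\varepsilon\le1$. Write $f=(\mathrm i\omega I+L)x=(f_u,f_\phi,(f_k)_k)$ and $\Theta^2=\tau\Gamma(x)+\tau^2\|f\|^2$. Then

$$\|B_K\phi\|^2\le C_\varepsilon\Theta^2,\qquad\|\eta\|^2\le2\sum_{k<K}\|B_k\phi\|^2+C_\varepsilon\Theta^2, \tag{17}$$

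$$\|x\|^2\le4\big(\|\phi\|^2+\|\eta\|^2\big)+C_\varepsilon\Theta^2. \tag{18}$$

*Proof:* The equation $\mathrm i\omega\eta_k=f_k+\zeta_k/\tau_k$ gives $\sum_{k\ge K}\|\eta_k\|^2\le C_\varepsilon\Theta^2$. Also $\sum_{k\le K}\|\zeta_k\|^2\le\Theta^2$. These two bounds imply (17). The imaginary part of $(u,-\phi,-\eta)^*f$ equals $\omega(\|u\|^2-\|\phi\|^2-\|\eta\|^2)$. Hence $\|x\|^2\le2(\|\phi\|^2+\|\eta\|^2)+\|x\|\|f\|/|\omega|$, which implies (18). ■

Next we realize the model with one scalar per node. The nodes of a connected graph can be ordered so that consecutive nodes are at most three hops apart [21]. Cut this ordering into *cells* of between $s_0$ and $2s_0$ nodes. Contracting the cells gives a connected multigraph $\mathcal G_c$.

*Lemma 4.3:* Assign the vertices, edges, and dampers of $H$ to cells. Assume that each cell receives at least one vertex and fewer than $s_0$ objects, and that incident objects lie within bounded distance in $\mathcal G_c$. Partition each cell into nonempty sets $P_a$, one for each of its vertices, and take $n_a=|P_a|$.

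Then, for any $x\in\mathbb R^q$, there is an isometry $\Phi$ from the model space into $\mathbb R^q$ such that:

*i*) $W=\Phi\tilde W\Phi^{\mathrm T}$ is nonexpansive, has range $O(s_0)$, and satisfies $W\mathbf 1=W^{\mathrm T}\mathbf 1=\mathbf 1$;

*ii*) $\Phi^{\mathrm T}x$ has the form $(u,0,0)$.

*Proof:* Map the coordinate vector of $u_a$ to $\mathbf 1_{P_a}/\sqrt{n_a}$. Map the other coordinate vectors to orthonormal vectors that are supported in their cells and orthogonal to $x$ and to all $\mathbf 1_{P_a}$. The cells are large enough for this. Then $\Phi((\sqrt{n_a})_a,0,0)=\mathbf 1$, and the assertions follow from (16). ■

In both applications, the number of objects per cell is bounded by an absolute constant independent of $s_0$. We may therefore fix $s_0$, and then the range $r_0$, as absolute constants. We also assume that $q$ is large, since for $q\le r_0$ we can take $W=\Pi$.

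## V. Nearly Optimal Weights for a Given Initial State

Each edge can carry only a bounded number of dampers, although about $\log_2 q$ time scales need damping. To distribute the dampers, we use the following theorem of Kyng, Luh, and Song [16]. For vectors $v_i$ and independent finitely supported real random variables $\xi_i$, some outcome satisfies

$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)v_iv_i^{\mathrm T}\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)(v_iv_i^{\mathrm T})^2\Big\|^{1/2}.$$

Suppose that $\sum_iv_iv_i^{\mathrm T}\le I$, and that $p_i\in(0,1]$ satisfy $p_i\ge\min\{1,256\|v_i\|^2\}$. Let $\xi_i=1/p_i$ with probability $p_i$, and $\xi_i=0$ otherwise. We obtain a set $\mathcal S$ with

$$\Big\|\sum_{i\in\mathcal S}v_iv_i^{\mathrm T}/p_i-\sum_iv_iv_i^{\mathrm T}\Big\|\le\frac14. \tag{19}$$

Our first use of (19) is a variant of spectral sparsification [22].

*Lemma 5.1:* There is a weighted spanning subgraph $H$ of $\mathcal G_c$ whose Laplacian is between $3/4$ and $5/4$ times the Laplacian $\mathcal L_c$ of $\mathcal G_c$. Its edges can be assigned to endpoints so that each vertex receives at most $320$.

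*Proof:* Let $b_e$ be the signed incidence vector of $e$. Apply (19) to $v_e=(\mathcal L_c^+)^{1/2}b_e$ with $p_e=\min\{1,256\|v_e\|^2\}$. Keep the selected edges, with weights $w_e=1/p_e$.

The numbers $w_eb_e^{\mathrm T}\mathcal L_H^+b_e$ are at least $1/320$, and they form the diagonal of an orthogonal projector. The principal submatrix of this projector on the edges inside a vertex set $X$ has rank at most $|X|$. Hence $X$ spans at most $320|X|$ edges, and Hall's theorem gives the assignment. ■

*Lemma 5.2:* Let $\Pi_k$ be the spectral projector of $(DD^{\mathrm T})^{1/2}$ for the interval $[1/(4\tau_k),2/\tau_k)$. There are sets $\mathcal E_0,\dots,\mathcal E_m\subset\mathcal E$ such that each edge lies in $O(1)$ of them and

$$\|\phi\|^2\le2(m+1)\sum_{e\in\mathcal E_k}|\phi_e|^2\qquad\text{whenever }\Pi_k\phi=\phi. \tag{20}$$

*Proof:* Identify each edge with its coordinate vector, and put $p_{ek}=\min\{1,256\|\Pi_ke\|^2+1/(m+1)\}$. Since $\sum_k\Pi_k\le3I$, we have $\sum_kp_{ek}\le M:=769$.

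Work in the direct sum of $m+2$ copies of $\mathbb R^{\mathcal E}$. Let $v_{ek}$ have the component $\Pi_ke/\sqrt2$ in copy $k$ and the component $\sqrt{p_{ek}/(2M)}\,e$ in the last copy. Then $\sum v_{ek}v_{ek}^{\mathrm T}\le I$, and $256\|v_{ek}\|^2\le p_{ek}$ whenever $p_{ek}<1$.

Apply (19), and let $\mathcal E_k=\{e:(e,k)\in\mathcal S\}$. Copy $k$ gives $\sum_{e\in\mathcal E_k}|\phi_e|^2/p_{ek}\ge\|\phi\|^2/2$ on the range of $\Pi_k$, which implies (20). The last copy shows that each edge is selected at most $3M/2$ times. ■

*Theorem 5.1:* There is an absolute constant $r_0$ with the following property. Let $\mathcal G$ have maximum degree at most $\Delta$, and let $\mathbf 1^{\mathrm T}x=0$. Then there is a nonexpansive $W\in\mathcal W_{r_0}$, depending on $\mathcal G$ and $x$, such that for all $1\le N\le q$,

$$J_N(W,x)\lesssim_\Delta(\log q)^{3/2}\,x^{\mathrm T}(\mathcal L+N^{-2}I)^{-1/2}x. \tag{21}$$

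*Proof:* Take $H$ from Lemma 5.1, with the cell sizes as masses, and put $m=\lceil\log_2q\rceil$. Let $B_k\phi=\delta\,\phi|_{\mathcal E_k}$, where $\delta^4=c_2/m$ and $c_2$ is a small absolute constant. Then $\sum_k\|B_k\phi\|^2\lesssim\delta^2\|\phi\|^2$. For $y=\Phi(u,0,0)$ we have

$$\tfrac34\,y^{\mathrm T}\mathcal Ly\le\|Du\|^2\le\tfrac54\,y^{\mathrm T}\mathcal Ly, \tag{22}$$

so $\|L\|\lesssim_\Delta1$.

We verify (10) with $\varepsilon=1$, in the notation of Lemma 4.2. Put

$$f'=\mathrm i\omega\phi-Du=f_\phi-\sum_kB_k^{\mathrm T}(\mathrm i\omega\eta_k-f_k).$$

By (17), $\tau\|f'\|\lesssim\delta^2\|\phi\|+\Theta$. Eliminating $u$ gives $(DD^{\mathrm T}-\omega^2I)\phi=Df_u+\mathrm i\omega f'$. Outside the range of $\Pi_K$, the eigenvalues of $(DD^{\mathrm T})^{1/2}$ differ from $|\omega|$ by at least $1/(4\tau)$. Hence $\phi'=(I-\Pi_K)\phi$ satisfies $\|\phi'\|\lesssim\delta^2\|\phi\|+\Theta$.

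Apply (20) to $\phi-\phi'$ and use (17). This gives

$$\|\phi\|^2\lesssim m\big(\delta^{-2}\|B_K\phi\|^2+\|\phi'\|^2\big)\lesssim m\delta^{-2}\Theta^2+c_2\|\phi\|^2 .$$

For small $c_2$ the last term can be absorbed. By (17) and (18), inequality (10) holds with $\beta_k=O(m^{3/2})$.

Now take $W$ from Lemma 4.3, so that $\Phi^{\mathrm T}x=(u,0,0)$. For every $b$ we have $L(0,b,(B_kb)_k)=(D^{\mathrm T}b,0,0)$. By (15), the $k$th quadratic form in (11) at $(u,0,0)$ is thus at most a constant times

$$u^{\mathrm T}(I+\tau_k^2D^{\mathrm T}D)^{-1}u=\max_v\big(2v^{\mathrm T}u-\|v\|^2-\tau_k^2\|Dv\|^2\big)\le x^{\mathrm T}\big(I+\tfrac34\tau_k^2\mathcal L\big)^{-1}x .$$

The inequality follows from (22) by substituting $y=\Phi(v,0,0)$. Since $\sum_{\tau_k\le N}\tau_k/(1+\tau_k^2a)\lesssim(a+N^{-2})^{-1/2}$ for $a\ge0$, we obtain (21).

It remains to ensure convergence from every initial state. Replace $W$ by $(1-\alpha)W+\alpha(I-\mathcal L/(2\Delta))$ with $0<\alpha<1$. The new matrix is nonexpansive and satisfies $\|W-\Pi\|<1$. For small $\alpha$, (21) persists for all $N\le q$ by continuity. ■

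*Remark 5.1:* The initial state enters the wave construction only through $\Phi$. If a bounded number of extra registers per edge is allowed, initialized to zero, we may take $H=\mathcal G$ with unit weights and masses and run $\tilde W$ directly. This single time-invariant iteration satisfies (21) for every zero-mean $x$.

## VI. Weights for Uncorrelated Initial Values

Random initial values excite every slow mode, including circulations around cycles and the dampers themselves. We therefore take $H$ to be a tree and use few slow dampers. In this section $m=\lceil2\log_2q\rceil$, and the *size* of a vertex in a rooted tree is the number of vertices in its subtree.

*Lemma 6.1:* There is a rooted tree $T$, with at most two children per vertex, and a map from $T$ onto the cells. Each cell receives $O(1)$ vertices, and adjacent vertices are mapped within distance two in $\mathcal G_c$. Moreover, there are numbers $1=z_0\ge\dots\ge z_m$ with $z_k\ge\tau_k^{-1/16}$ such that:

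*i*) $O(qz_k^2)$ vertices have size at least $\sqrt{\tau_k}$;

*ii*) if a vertex has two children of size at least $n$, then directly above it lie $\lfloor c\log^2n\rfloor$ vertices with one child each, where $c>0$ is absolute;

*iii*) $\sum_{k\le m}\sqrt{z_k}\lesssim_\theta1+\sum_k\lambda_k^\theta$ for every $0<\theta<1/4$.

*Proof:* Put $t_i=2^{2^i}$, and let $i_*$ be the largest index with $t_{i_*}^4\le q$. For $i\le i_*$, let $C_i$ be a connected set of at most $d(t_i)$ cells that is within distance $t_i$ of every cell. Define

$$a_i=\frac1{t_i}+\frac1q\sum_{l=i}^{i_*}d(t_l).$$

We first build a spanning tree of $\mathcal G_c$, in the manner of shallow-light trees [23]. Start with a rooted spanning tree of $F_{i_*}=C_{i_*}$. Given $F_{i+1}$, cover the graph induced on $C_i$ by balls of radius $t_{i+1}$ as in Lemma 2.1. Join their centers to $F_{i+1}$ by shortest paths. Let $F_i$ be the union of $F_{i+1}$, $C_i$, and these paths. Extend the tree by breadth-first search inside $F_i$, which adds depth at most $2t_{i+1}$. Finally, attach the remaining cells to $F_0$ by breadth-first search.

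We have $|F_i|\lesssim qa_i$, and vertices outside $F_i$ have height less than $4t_i$. Vertices of equal height have disjoint subtrees. Hence $O(qa_i)$ vertices have size at least $t_i^2$.

Second, we make the tree binary by Huffman's rule, counting only original vertices in sizes. While a vertex has more than two children, give its two smallest children a new common parent. Map the new vertices injectively to the original children.

When a new vertex of size at least $M$ first appears below $v$, all current children of $v$ but one have size at least $M/2$. So the number of such new vertices below $v$ is at most the number of original children of size at least $M$, plus $2/M$ times the total size of the other original children. As $v$ ranges over the vertices of size at least $M$, these other children have disjoint subtrees. The bound $O(qa_i)$ therefore persists for $M=t_i^2$. Counting the new vertices at most doubles all sizes.

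Third, we arrange *ii*). Decompose the binary tree into heavy paths, each of which always follows a larger child [24]. Let $w$ have two children, the smaller of size $\sigma_w$. Let $Z_w$ consist of the heavy path starting at that child and all heavy paths branching directly from it. Every vertex lies in at most two sets $Z_w$.

We claim that $|Z_w|\gtrsim\log^2\sigma_w$. Suppose that a step along the first path leaves a vertex of size $\sigma$ and passes a side subtree of size $n\ge0$. The squared logarithm of the size drops by $O((n+1)\log(\sigma+1)/\sigma)=O(\log(n+2))$. The same step accounts for at least $1+\log_2(n+1)$ vertices of $Z_w$. Summing proves the claim.

Take a closed walk from $w$ around a subtree of $Z_w\cup\{w\}$ with $\lfloor c'\log^2\sigma_w\rfloor$ edges. Insert a path directly above $w$, and map its vertices along this walk. Doing so for every $w$ gives $T$, and each cell still receives $O(1)$ vertices.

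A subtree with $n$ vertices contains at most $n/y$ vertices $w$ with $\sigma_w\ge y$. Hence the insertions increase all sizes by at most a constant factor, which gives *ii*). For the same reason, any $O(qa_i)$ vertices receive $O(qa_i\log^2(8+1/a_i))$ inserted vertices in total.

Put $z_k=1$ for $k<8$. For $k\ge8$, put $z_k^2=\min\{1,a_i\log^2(8+1/a_i)\}$, where $i\le i_*$ is the largest index with $t_i^8\le\tau_k$. These numbers are nonincreasing, satisfy $z_k\ge t_i^{-1/2}\ge\tau_k^{-1/16}$, and give *i*). Each index $i$ is used for $O(2^i)$ values of $k$. Therefore

$$\sum_k\sqrt{z_k}\lesssim_\theta1+\sum_i2^ia_i^\theta\lesssim_\theta1+\sum_{l\le i_*}2^l\lambda_{2^l}^\theta\lesssim1+\sum_k\lambda_k^\theta.\qquad■$$

Take $H=T$ with unit edge weights, oriented toward the root, and with masses as in Lemma 4.3. The masses are bounded, so $\|D^{\mathrm T}\phi\|$ is comparable to the norm of the ordinary divergence of $\phi$.

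*Lemma 6.2:* There are forms $S_k(\phi)=\sum_{e\in\mathcal E_k}h_{ek}|\phi_e|^2$, $0\le k\le m$, with $|\mathcal E_k|\lesssim qz_k/\tau_k$ and $0<h_{ek}\lesssim\tau_k$, such that each edge lies in $O(1)$ sets $\mathcal E_k$ and

$$\|\phi\|^2\lesssim S_k(\phi)+\tau_k^2\|D^{\mathrm T}\phi\|^2,\qquad S_k(\phi)\lesssim\|\phi\|^2+\tau_k^2\|D^{\mathrm T}\phi\|^2. \tag{23}$$

*Proof:* Write $\phi_v$ for the flux on the edge above $v$, with $\phi_v=0$ at the root. It equals the sum of the divergence $g$ over the subtree of $v$.

Fix $\tau=\tau_k$ and $z=z_k$. Give weight $1/z$ to the vertices of size at least $\sqrt\tau$, and weight $z$ to the others. The total weight is $O(qz)$. A set of weight $O(\tau)$ has $O(\tau/z)$ vertices. A downward path in such a set has $O(\tau z+\sqrt\tau)=O(\tau z)$ vertices.

Call a vertex *large* if its subtree has weight above $\tau$, and *small* otherwise. On each maximal small subtree, these bounds and the Cauchy–Schwarz inequality give $\sum|\phi_v|^2\lesssim\tau^2\sum|g_v|^2$.

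The large vertices form a tree with $O(qz/\tau)$ leaves. Split it into $O(qz/\tau)$ maximal downward chains in which every vertex but the last has exactly one large child. The *load* of a large vertex is its own weight plus the weight of its small child subtrees. It is at most $3\tau$. Cut each chain into segments of load between $4\tau$ and $11\tau$, leaving lighter chains whole. There are $O(qz/\tau)$ segments.

Consider a segment with $h$ vertices, and let $X$ be its union with the attached small subtrees. The sets $X$ are disjoint, with $h\lesssim\tau z$ and $|X|\lesssim\tau/z$. For $v,v'$ in the segment,

$$h|\phi_v-\phi_{v'}|^2\lesssim\tau^2\sum_{y\in X}|g_y|^2 .$$

If the last vertex of the segment has no large child, the same bound holds for $h|\phi_v|^2$, and we discard the segment. From each other segment choose any vertex $v$, and include $h|\phi_v|^2$ in $S_k$. Summing over segments gives (23).

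To bound the multiplicity, we show that retained segments have $h\gtrsim(k+1)^2$. We may assume that $k$ is large. A retained segment of load below $4\tau$ is a whole chain ending at a vertex with two large children. Both children have size at least $\tau z$, so Lemma 6.1 *ii*) applies.

Now let the load be at least $4\tau$, and suppose that $h\le\tau^{1/4}$. Each vertex of a retained segment has load at most $2\tau$, so at least two have load above $\sqrt\tau$. Each of these has two children of size at least $z\sqrt\tau/2$. The path provided by Lemma 6.1 *ii*) above the lower vertex lies below the upper one, and hence inside the segment. This proves the claim.

Spread one unit uniformly over each retained segment, for all $k$. Every vertex receives $O(\sum_k(k+1)^{-2})=O(1)$. By Hall's theorem, the representatives can be chosen so that each vertex is used $O(1)$ times. ■

*Theorem 6.1:* There is an absolute constant $r_0$ such that every connected graph has a nonexpansive $W\in\mathcal W_{r_0}$ with

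$$J_\infty(W)\lesssim_\theta q\Big(1+\sum_k\lambda_k^\theta\Big)^2\qquad\text{for every }0<\theta<1/4. \tag{24}$$

*Proof:* Define

$$y_k=\sum_{l\le k}2^{l-k}z_l,\qquad Y=\sum_{k\le m}\sqrt{y_k},\qquad\gamma_k=\sqrt{y_k}/Y .$$

Then $\sum_k\gamma_k=1$ and $Y\lesssim\sum_k\sqrt{z_k}$. Choose dampers on $\mathcal E_k$ with $\|B_k\phi\|^2=\gamma_kS_k(\phi)$. Since $h_{ek}\lesssim\tau_k$, we have $\|L\|\lesssim1$. By (23),

$$\sum_{k<K}\|B_k\phi\|^2\lesssim\|\phi\|^2+\tau_K^2\|D^{\mathrm T}\phi\|^2. \tag{25}$$

In the notation of Lemma 4.2, inequalities (17), (18), (23), and (25) give

$$\|x\|^2\le C\tau^2\|D^{\mathrm T}\phi\|^2+C_\varepsilon\Theta^2/\gamma_K,$$

where $C$ does not depend on $\varepsilon$. Since $D^{\mathrm T}\phi=f_u-\mathrm i\omega u$, we have $\tau\|D^{\mathrm T}\phi\|\le\Theta+\varepsilon\|x\|$. For a small absolute $\varepsilon$, (10) follows with $\beta_K=O(1/\gamma_K)$.

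Next we count the small singular values of $L$. Because $T$ is a tree, the kernel of $L$ is spanned by $((\sqrt{n_a})_a,0,0)$. Fix $\tau=\tau_K$. By (23), at most $|\mathcal E_K|+1$ eigenvalues of $D^{\mathrm T}D$ are below $c/\tau^2$. Consider the vectors $x$ for which $u$ is orthogonal to the corresponding eigenvectors and $B_k\phi=\eta_k=0$ for all $k\ge K$. They form a subspace of codimension at most $1+O(qz_K/\tau)$.

For such an $x$, put $f=Lx$. By (23), $\|\phi\|\lesssim\tau\|f\|$. By (25) and $\eta_k=B_k\phi+\tau_kf_k$, also $\|\eta\|\lesssim\tau\|f\|$. Write $u=D^{\mathrm T}\psi$ with $\|\psi\|\lesssim\tau\|u\|$. Applying (25) to $\psi$ gives

$$\|u\|^2=\psi^{\mathrm T}Du=-\psi^{\mathrm T}f_\phi-\sum_{k<K}(B_k\psi)^{\mathrm T}f_k\lesssim\tau\|u\|\|f\| .$$

Thus $\|x\|\lesssim\tau\|Lx\|$ on this subspace. It follows that $L$ has $O(qz_K/\tau_K)$ nonzero singular values below $c'/\tau_K$. Grouping the nonzero singular values $\sigma$ dyadically, we obtain

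$$\sum_{\sigma>0}\frac1{1+\tau_K^2\sigma^2}\lesssim\sum_{l\le K}4^{l-K}\frac{qz_l}{\tau_l}=\frac{qy_K}{\tau_K}.$$

Take $W$ from Lemma 4.3, and sum (11) over an orthonormal basis of $(\ker L)^\perp$. For $N=2^m$ this gives

$$J_N(W)\lesssim q+q\sum_Ky_K/\gamma_K\lesssim qY^2 .$$

In particular, $J_N(W)\lesssim q\log^2q$, whereas $N\ge q^2$. The terms of $J_N(W)$ are nonincreasing, so $\|W^N-\Pi\|\le1/2$ for large $q$. Hence $W\in\mathcal W_{r_0}$ and $J_\infty(W)\le\frac43J_N(W)$. Lemma 6.1 *iii*) now gives (24). ■

*Corollary 6.1:* Fix $r\ge r_0$ and $N\in\{q,\infty\}$, and let $J^*=\inf_{W\in\mathcal W_r}J_N(W)$.

*i*) Every connected graph has $J^*=O(q\log^2q)$. Paths and cycles have $J^*\gtrsim_rq\log^2q$.

*ii*) Fix $a>4$ and $c>0$. If every ball of radius $t\ge2$ has at least $c\min\{q,t\log^at\}$ nodes, then $J^*\lesssim_{a,c}q$.

*iii*) Fix $C$. If every ball of radius $t\ge2$ has at most $Ct\log^2t$ nodes, then $J^*\gtrsim_{r,C}q\log\log q$ for large $q$.

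*Proof:* We always have $\lambda_k\le1$, and paths and cycles have $\lambda_k\ge1/2$ for $2^k\le q/8$. In case *ii*), Lemma 2.1 *i*) gives $\lambda_k=O(k^{-a})$ for $2^k\le\sqrt q$, and monotonicity extends this to all $k$. Choose $\theta\in(1/a,1/4)$. In case *iii*), Lemma 2.1 *ii*) shows that $1+2d(t)/t$ balls of radius $2t$ cover $\mathcal G$. Hence $\lambda_k\gtrsim_Ck^{-2}$ for $2^k\le\sqrt q$. The assertions follow from (9) and (24). ■

## VII. Concluding Remarks

Once signed, nonsymmetric weights of sufficiently large bounded range are allowed, effective resistance no longer governs the cost of averaging. For a given initial state and nonexpansive weights on a graph of bounded degree, the inverse Laplacian is replaced by its square root, up to a polylogarithmic factor. For uncorrelated initial values, the volume growth that separates bounded from unbounded cost per node is linear up to logarithmic factors.

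Several gaps remain. We have not determined whether the factor $\log^{3/2}q$ in (21) can be removed, or what happens for growth $t\log^at$ with $2<a\le4$. We have not optimized $r_0$, and we do not claim an efficient algorithm for computing the weights. Finally, it would be interesting to know whether the square-root law extends to arbitrary initial covariances.
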